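\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}
\title{An H-theorem for a Fokker-Planck traffic model with driver-assist vehicles and its hydrodynamic limits before shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study, on a ring road, the space inhomogeneous Fokker-Planck description of follow-the-leader traffic with driver-assist controls due to Piccoli, Tosin and Zanella. Its local equilibria are fat-tailed and do not minimise Boltzmann's entropy. We prove that its interaction operator nevertheless satisfies an H-theorem, with an optimal constant, for an entropy in which every vehicle is weighted by its headway. We then derive macroscopic models rigorously, for well-prepared data and Lipschitz macroscopic flows with positive density and headway. If the safety distance control is absent, or has strength of the order of the Knudsen number $\epsilon$, the limit is a strictly hyperbolic second order model and the $L^1$ error is $O(\sqrt{\epsilon})$. Its wave speeds depend markedly on the penetration rate even when its flux does not. For a particular power-law safety distance we also justify the first order model. With a cut-off of the interaction frequency and a growth bound on the safety distance, kinetic solutions exist globally and the limits hold as long as the macroscopic flow is regular. Without these two assumptions, the limits hold for Maxwellian data on a time interval independent of $\epsilon$.
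\end{abstract}

\section{Introduction}
Field experiments indicate that a few automated vehicles can regularise a stream of human-driven ones~\cite{stern}. Kinetic theory is well suited to the study of this phenomenon, because the control acts on pairs of vehicles while its effects are sought in macroscopic equations. Piccoli, Tosin and Zanella~\cite{PTZ} developed this programme for Follow-the-Leader dynamics, using the headway $s$ as the kinetic variable. They obtained a Fokker-Planck operator with inverse Gamma equilibria. From it they formally closed a first order traffic model, whose flux is almost independent of the penetration rate $p$ of the driver-assist technology.

Their analysis leaves three questions. The first is whether a hydrodynamic closure can be proved. The second is whether the interactions have a Lyapunov functional, since the relative entropies examined in~\cite{PTZ} produce a term of indefinite sign. The third is whether any second order model is consistent with the kinetic equation, since the monokinetic one tested there is not.

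For a gas, all three would be approached through the H-theorem, which relies on the logarithm of the Maxwellian being a combination of collision invariants. This property fails here. The mean headway enters the logarithm of the equilibrium through a multiple of $1/s$, whereas human interactions conserve $1$ and $s$. The entropy relative to a fixed equilibrium is useful for space homogeneous problems~\cite{FPTT17}, but on a road the mean headway changes from point to point. The same operator describes the distribution of wealth~\cite{BM,CPT}, and the hydrodynamic equations obtained for it in~\cite{DLR,DT} are formal too.

Our starting point is that multiplication by $s$ turns $1/s$ and $1$ into the two invariants. This suggests the functional
$$ H(f)=\int_0^\infty sf\left[\log\left(s^{4+2p}f\right)-1\right]ds. $$
The weight spoils the usual computation of the entropy production by adding a term without a sign. We show that a sharp logarithmic Sobolev inequality absorbs this term and leaves exactly $1+p$ times the relative entropy (Theorem~\ref{thm:H}). The structure is rigid: $H$ is essentially the only local entropy compatible with the equilibria, and there is none unless the amplitude of the fluctuations is affine in $s$ (Proposition~\ref{prop:rigid}).

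Let $\mu$ be the weight that the control gives to the safety distance $s_d(\rho)$, as opposed to speed alignment. Assume that the interaction frequency is cut off beyond an arbitrarily large threshold and that $\rho s_d(\rho)^{3+2p}$ is bounded. Then the H-theorem has the following consequences.
\begin{itemize}
\item Global entropy solutions exist for continuous positive data of any size, with suitable decay in $s$ (Theorem~\ref{thm:exist}). If $p\mu=0$, uniform flows are stable in relative entropy and no stop-and-go wave can repeat itself (Theorem~\ref{thm:waves}).
\item If $p\mu=O(\epsilon)$, well-prepared solutions follow a \textit{second order} model as long as its solution is Lipschitz and positive (Theorem~\ref{thm:second}). This covers small penetration rates, as well as pure speed alignment at any penetration rate.
\item If $s_d$ is proportional to $\rho^{-1/(3+2p)}$ and $p\mu\gg\epsilon$, they follow in the same sense the \textit{first order} model of~\cite{PTZ} (Theorem~\ref{thm:first}).
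\end{itemize}
Without the cut-off and the growth bound, both limits still hold for Maxwellian data on a time interval independent of $\epsilon$, with $p\mu$ fixed in the first order case (Theorem~\ref{thm:nocut}).

The closest rigorous result for kinetic traffic models that we know of is by Choi and Yun~\cite{CY}, who derive a pressureless system from a Paveri-Fontana-type equation. In their limit the speed dispersion disappears, whereas here it survives and determines the wave speeds. A two-moment closure with inverse Gamma equilibria was proposed formally by D\"uring and Toscani~\cite{DT}. The weighted logarithmic Sobolev inequality that we need is known: Furioli, Pulvirenti, Terraneo and Toscani~\cite{FPTT20} use inequalities of this type for homogeneous equations with a modified interaction kernel. The new ingredient is to put the weight in the entropy, which leaves the kernel unchanged and is compatible with transport. The passage to the limit follows the relative entropy method~\cite{dafermos,yau}, as applied to kinetic equations in~\cite{BV,CK,KMT15}, and the existence proof follows the strategy of~\cite{KMT13}.

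The rest of the paper proceeds as follows. Section~\ref{sect:model} recalls the model and Section~\ref{sect:H} proves the H-theorem. Section~\ref{sect:global} deals with global solutions and uniform flows. Section~\ref{sect:hydro} establishes the hydrodynamic limits, and Section~\ref{sect:concl} collects conclusions and open problems.

\section{Fokker-Planck description of driver-assist traffic}
\label{sect:model}
In~\cite{PTZ} a vehicle with headway $s\geq 0$ travels at speed $V(s):=s/(a+s)$. An interaction with a leader of headway $s_\ast$ changes $s$ into
$$ s'=s+\frac{\nu}{\nu+\Theta^2}\left(\frac{1}{a+s}-\frac{1}{a+s_\ast}\right)+\frac{\Theta^2}{\nu+\Theta^2}\left[\mu s_d(\rho)+(1-\mu)s_\ast-s\right]+s\eta. $$
Here $\Theta\sim\operatorname{Bernoulli}(p)$ switches the control on, $\nu$ is its cost, $p,\,\mu\in[0,\,1]$, and $\eta$ is a centred fluctuation. In the quasi-invariant limit these interactions yield a Fokker-Planck operator. Coupling it with transport on the ring $\T:=\R/\mathbb{Z}$ gives
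\begin{equation}
	\partial_tf+V(s)\partial_xf=\frac{\omega}{\epsilon}L_zf, \qquad
	L_zf:=k\,\partial_s\bigl((s-z)f\bigr)+\frac{1}{2}\partial_s^2(s^2f),
	\label{eq:kin}
\end{equation}
for $f=f(t,\,x,\,s)$, where
$$ k:=1+p, \qquad \kappa:=p\mu, \qquad U=(\rho,\,m):=\int(1,\,s)f\,ds, \qquad h:=\frac{m}{\rho}, $$
and
\begin{equation}
	z:=\left(1-\frac{\kappa}{k}\right)h+\frac{\kappa}{k}s_d(\rho).
	\label{eq:z}
\end{equation}
Integrals in $s$ are over $(0,\,\infty)$, and interaction terms are set to zero where $\rho=0$. We take~\eqref{eq:kin} as our model. Thus the quasi-invariant limit has already been performed, $a>0$ is fixed, and the Knudsen number $\epsilon\in(0,\,1]$ is an independent parameter.

The interaction frequency in~\cite{PTZ} is $\omega=\rho$. For the global theory we use the following variant.

\begin{assumption} \label{ass}
The frequency is $\omega(U)=\rho\,\chi((\rho+m)/R)$, where $R>0$ is arbitrary and $\chi$ is smooth, with $0<\chi(r)\leq\min\{1,\,2/r\}$ and $\chi=1$ on $[0,\,1]$. The function $s_d$ is smooth and positive on $(0,\,\infty)$, and $\rho s_d(\rho)^{2k+1}\leq D$ for some constant $D$.
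\end{assumption}

Under this assumption $\omega=\rho$ whenever $\rho+m\leq R$, and $\omega$, $\omega h$, $\omega s_d$ are bounded. The condition on $s_d$ does not restrict its shape on any compact range of positive densities. Assumption~\ref{ass} plays no role in Section~\ref{sect:H} and is removed in Section~\ref{sect:nocut}.

By a \textit{solution} we mean a function which is weakly continuous in time in $L^2(\T\times\R_+)$, satisfies
\begin{equation}
	0\leq f\leq A(1+s)^{-4}
	\label{eq:bound}
\end{equation}
for some $A$ on each bounded time interval, and solves the equation in distributions after extension by zero to $s<0$. The last requirement is the no-flux condition at $s=0$. A solution is \textit{classical} if it is positive and of class $C^2$ for $t,\,s>0$. Testing~\eqref{eq:kin} with $1$ and $s$ gives
\begin{equation}
	\partial_tU+\partial_x\cF(f)=\left(0,\,\frac{k\omega}{\epsilon}(\rho z-m)\right), \qquad \cF(f):=\int(1,\,s)Vf\,ds.
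	\label{eq:moments}
\end{equation}
We denote by $c$, $C$ positive constants which may change from line to line.

\section{Headway-weighted entropy}
\label{sect:H}

\subsection{Local equilibrium distribution}
The equilibrium of $L_h$ with moments $U\in(0,\,\infty)^2$ is the inverse Gamma ``Maxwellian''
\begin{equation}
	M_U(s)=s^{-2k-2}\exp\left(y(U)-\frac{2kh}{s}\right), \qquad y(U):=\log\frac{\rho(2kh)^{2k+1}}{\Gamma(2k+1)}.
	\label{eq:M}
\end{equation}
We write $\psi:=\log(s^{2k+2}f)$ and define
$$ H(f):=\int sf(\psi-1)\,ds, \qquad H(f|g):=\int s\left(f\log\frac{f}{g}-f+g\right)ds\geq 0. $$
Under~\eqref{eq:bound} we have $f\abs{\log f}\leq Cf^{7/8}$, hence
\begin{equation}
	(1+s)f(1+\abs{\psi})\leq C(1+\abs{\log s})(1+s)^{-5/2},
	\label{eq:dom}
\end{equation}
which provides an integrable majorant for the limits taken below.

The entropy of a Maxwellian and its gradient are
$$ E(U):=H(M_U)=m\bigl(y(U)-2k-1\bigr), \qquad W(U):=\nabla E(U)=(-2kh,\,y(U)). $$
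The Hessian of $E$ has positive diagonal entries and determinant $2k/\rho^2$, so $E$ is strictly convex. We put $M_0:=0$, $E(0):=0$ and
$$ E(U|\bar U):=E(U)-E(\bar U)-\bar W\cdot(U-\bar U), $$
where a bar denotes evaluation at $\bar U$. Since $s\log(s^{2k+2}M_U)=W\cdot(1,\,s)$, we find
\begin{gather}
	H(f|M_U)=H(f)-E(U), \notag \\
	H(f|M_{\bar U})=H(f)-\bar W\cdot U+\bar m=H(f|M_U)+E(U|\bar U).
	\label{eq:split}
\end{gather}
In particular, $M_U$ minimises $H$ at given density and mean headway.

\subsection{The H-theorem}
We use the Bakry-\'Emery criterion~\cite{BE} in the following form. If $e^{-P(r)}dr$ is a probability measure on an interval and $P''\geq\frac{1}{2}$, then
$$ \int g\log g\;e^{-P}dr\leq\int\frac{(g')^2}{g}e^{-P}dr $$
whenever $\sqrt{g}\in C^1_c$ and $\int ge^{-P}dr=1$.

\begin{lemma} \label{lem:lsi}
Let $f\in C^1(0,\,\infty)$ be positive and satisfy~\eqref{eq:bound}, and let $I(f):=\int s^3f(\partial_s\psi)^2\,ds$. For every $z>0$,
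\begin{equation}
	kz\left(\int f\psi\,ds+(2k+1)\rho\right)\leq\frac{1}{2}I(f)+kE(\rho,\,\rho z).
	\label{eq:lsi}
\end{equation}
\end{lemma}
\begin{proof}
Put $b:=2kz$, $M:=M_{(\rho,\rho z)}$ and $y:=y(\rho,\,\rho z)$. The change of variable $r=2\sqrt{b/s}$ maps $M\,ds/\rho$ to the probability measure proportional to $r^{4k+1}e^{-r^2/4}dr$, which satisfies the criterion. Moreover $(dr/ds)^2=b/s^3$. Consider first a function $f\geq 0$ with $\sqrt{f}\in C^1_c(0,\,\infty)$. Taking $g=f/M$, so that $\log g=\psi-y+b/s$, we obtain
$$ \int f\left(\psi-y+\frac{b}{s}\right)ds\leq\frac{1}{b}\int s^3f\left(\partial_s\psi-\frac{b}{s^2}\right)^2ds. $$
The term $b\int f/s\,ds$ appears on both sides and cancels. An integration by parts gives $\int sf\partial_s\psi\,ds=(2k+1)\rho$. Therefore
$$ \int f\psi\,ds-\rho y\leq\frac{I(f)}{b}-2(2k+1)\rho, $$
and multiplication by $kz=b/2$ gives~\eqref{eq:lsi}.

For $f$ as in the statement we may assume $I(f)<\infty$. Let $\zeta_n(s):=\zeta(n^{-1}\log s)$, where $\zeta\in C^\infty_c(\R)$ is even, equal to $1$ near $0$ and non-increasing on $\R_+$. Then
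\begin{equation}
	\zeta_n\uparrow 1, \qquad s\abs{\zeta_n'}+s^2\abs{\zeta_n''}\leq C/n.
	\label{eq:zeta}
\end{equation}
We apply the first part to $\zeta_n^2f$. By~\eqref{eq:zeta}, $I(\zeta_n^2f)=\int s^3f(\zeta_n\partial_s\psi+2\zeta_n')^2ds\to I(f)$. The other terms converge by~\eqref{eq:dom}.
\end{proof}

\begin{theorem}[H-theorem] \label{thm:H}
Let $\gamma$ and $z$ be positive continuous functions of $(t,\,x)$, and let $f$ be a classical solution of
\begin{equation}
	\partial_tf+V\partial_xf=\gamma L_zf.
	\label{eq:lin}
\end{equation}
Then, in the sense of distributions,
\begin{equation}
	\partial_tH(f)+\partial_x\int Vsf(\psi-1)\,ds\leq k\gamma\bigl[E(\rho,\,\rho z)-H(f)\bigr].
	\label{eq:Hthm}
\end{equation}
This applies in particular to classical solutions of~\eqref{eq:kin}, with or without cut-off. If $\kappa=0$, the right-hand side is then $-\frac{k\omega}{\epsilon}H(f|M_U)$.
\end{theorem}
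\begin{proof}
Let $u:=e^\psi=s^{2k+2}f$. Direct computations give
\begin{gather*}
	L_zf=\partial_sJ, \qquad J:=\tfrac{1}{2}s^2f\partial_s\psi-kzf, \\
	s^2f\psi\,\partial_s\psi=s^{-2k}\partial_s\bigl(u(\psi-1)\bigr), \qquad sf\partial_s\psi=s^{-2k-1}\partial_su.
\end{gather*}
The derivative of $sf(\psi-1)$ with respect to $f$ is $s\psi$, so we multiply~\eqref{eq:lin} by $\zeta_ns\psi$ and integrate in $s$. On the right-hand side,
\begin{align*}
	\int\zeta_ns\psi L_zf\,ds &= -\int\zeta_n\left(\tfrac{1}{2}s^3f(\partial_s\psi)^2+\tfrac{1}{2}s^2f\psi\,\partial_s\psi-kzf\psi-kzsf\partial_s\psi\right)ds-\int\zeta_n's\psi J\,ds \\
	&= \int\zeta_n\left(-\tfrac{1}{2}s^3f(\partial_s\psi)^2-ksf(\psi-1)+kzf\psi+kz(2k+1)f\right)ds+r_n.
\end{align*}
In the second line we have integrated by parts using the two identities for $u$, also in the term containing $\zeta_n'$. The remainder $r_n$ therefore contains no derivative of $f$, and
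$$ \abs{r_n}\leq C\int\left(s\abs{\zeta_n'}+s^2\abs{\zeta_n''}\right)(s+z)f(1+\abs{\psi})\,ds\leq\frac{C(1+z)}{n}. $$
We test with a non-negative function of $(t,\,x)$ and let $n\to\infty$, by monotone convergence in the quadratic term and by~\eqref{eq:dom} elsewhere. The left-hand side of~\eqref{eq:Hthm} then equals $-\gamma\mathcal{D}_z(f)$, where
\begin{equation}
	\mathcal{D}_z(f):=\frac{1}{2}I(f)+kH(f)-kz\left(\int f\psi\,ds+(2k+1)\rho\right).
	\label{eq:D}
\end{equation}
By Lemma~\ref{lem:lsi}, $\mathcal{D}_z(f)\geq k[H(f)-E(\rho,\,\rho z)]$. Finally, $\kappa=0$ means $z=h$.
\end{proof}

\begin{remark}
The constant $k$ in $\mathcal{D}_h(f)\geq kH(f|M_U)$ is optimal. Take $f=f_1+f_2$ with $f_1=M_{(1,1)}$ and $f_2=M_{(1/n,1)}$. The functional $I$ is convex and homogeneous, hence subadditive, and $I(M_U)=2k(2k+1)m$. Moreover $0\leq f\psi-f_1\psi_1-f_2\psi_2\leq f\log 2$. Thus $U\to(1,\,2)$, while $I(f)$ and $\int f\psi\,ds$ stay bounded and $H(f)=2k\log n+O(1)$. By~\eqref{eq:D}, $\mathcal{D}_h(f)/H(f|M_U)\to k$.
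\end{remark}

\subsection{The role of the stochastic fluctuations}
Suppose that the fluctuation $s\eta$ is replaced by $\sigma(s)\eta$, with $\sigma$ smooth and positive on $(0,\,\infty)$. The diffusion term becomes $\frac{1}{2}\partial_s^2(\sigma^2f)$, and the zero-flux equilibria take the form
$$ M(s)=\exp\bigl(y+h\theta(s)+\theta_0(s)\bigr), \qquad \theta'=2k/\sigma^2, \qquad y\in\R,\ h>0, $$
with $\theta_0$ independent of $y$ and $h$. In the spirit of~\cite{bouchut}, we call an entropy density $\Phi(f,\,s)$ \textit{compatible} if it is $C^2$ in $f>0$, with $\partial_f^2\Phi>0$, and
\begin{equation}
	\partial_f\Phi(M(s),\,s)=\alpha(y,\,h)+\beta(y,\,h)s.
	\label{eq:EL}
\end{equation}
This is the Euler-Lagrange condition for every $M$ to minimise $\int\Phi\,ds$ at given $\rho$ and $m$.

\begin{proposition} \label{prop:rigid}
If a compatible entropy exists, then $\sigma$ is affine. If $\sigma(s)=s$, every compatible entropy has the form $c_0sf(\psi-1)+(c_1+c_2s)f+\Phi_0(s)$ with $c_0>0$.
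\end{proposition}
\begin{proof}
Evaluating~\eqref{eq:EL} at two values of $s$ shows that $\alpha$, $\beta$ are $C^1$. Differentiating it in $y$ and in $h$ gives
$$ \alpha_y+\beta_ys=M\partial_f^2\Phi>0, \qquad \alpha_h+\beta_hs=\theta(s)(\alpha_y+\beta_ys). $$
Hence $\theta'$ is a constant multiple of $(\alpha_y+\beta_ys)^{-2}$, and $\sigma$ is affine. If $\sigma=s$ we may take $\theta=-2k/s$, as in~\eqref{eq:M}. Comparing powers of $s$ yields $\alpha_y=\beta_h=0$ and $\alpha_h=-2k\beta_y$. Thus $\beta_y$ is a constant $c_0>0$, and $\partial_f\Phi=c_0s\psi+c_1+c_2s$.
\end{proof}

\subsection{The role of \texorpdfstring{$\mu$}{mu}}
Let $m_d:=\rho s_d(\rho)$, $U_d:=(\rho,\,m_d)$ and $Y(\rho):=y(U_d)$. From~\eqref{eq:z} and the convexity of $E$,
\begin{equation}
	k(\rho z-m)=\kappa(m_d-m), \qquad k\bigl[E(\rho,\,\rho z)-E(U)\bigr]\leq\kappa\bigl[E(U_d)-E(U)\bigr].
	\label{eq:conv}
\end{equation}
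Consequently,
\begin{equation}
	k\bigl[E(\rho,\,\rho z)-E(U)-Y(\rho)(\rho z-m)\bigr]\leq-\kappa E(U|U_d).
	\label{eq:conv2}
\end{equation}

Consider a classical solution of the space homogeneous equation $\partial_tf=\rho L_zf$ studied in~\cite{PTZ}. There $\rho$ is constant and the equilibrium is $f^\infty=M_{U_d}$. Combining~\eqref{eq:moments}, \eqref{eq:split}, \eqref{eq:Hthm} and~\eqref{eq:conv2}, we get
$$ \frac{d}{dt}H(f|f^\infty)\leq-\rho\bigl[kH(f|M_U)+\kappa E(U|U_d)\bigr]\leq-p\mu\rho\,H(f|f^\infty). $$
The weighted relative entropy is therefore a Lyapunov functional for all $p$, $\mu$ and $s_d$.

On a road, the same argument works when $Y$ does not depend on $\rho$, that is, when
\begin{equation}
	s_d(\rho)=(D/\rho)^{1/(3+2p)}.
	\label{eq:law}
\end{equation}

\section{Global solutions and uniform flows}
\label{sect:global}
We call $f_0$ \textit{admissible} if it is continuous on $\T\times[0,\,\infty)$, vanishes at $s=0$, is positive for $s>0$ and satisfies~\eqref{eq:bound}. Maxwellians with continuous positive parameters are admissible. A solution of~\eqref{eq:kin} with datum $f_0$ is an \textit{entropy solution} if, for all $t$,
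\begin{equation}
	\int_\T H(f(t))\,dx+\frac{k}{\epsilon}\int_0^t\!\int_\T\omega\bigl[H(f)-E(\rho,\,\rho z)\bigr]\,dx\,d\tau\leq\int_\T H(f_0)\,dx.
	\label{eq:entropy}
\end{equation}

\subsection{Existence}
\begin{lemma} \label{lem:lin}
Let $\gamma$, $z$ be smooth and positive on $[0,\,T]\times\T$, and let $f_0$ be admissible. Then~\eqref{eq:lin} has a classical solution, continuous up to $t=0$, such that
$$ f\leq Ce^{\Lambda t}(1+s)^{-4}, \qquad \Lambda=C\sup(\gamma+\gamma z), $$
where $C$ depends only on $f_0$.
\end{lemma}
\begin{proof}
Extend $f_0$ by zero to $s<0$, and extend $V$ to a smooth bounded function on $\R$. Since
$$ L_zf=\tfrac{1}{2}s^2\partial_s^2f+\bigl((k+2)s-kz\bigr)\partial_sf+(k+1)f, $$
the Feynman-Kac formula gives a continuous distributional solution on $\T\times\R$:
\begin{equation}
	f(t,\,x,\,s)=\mathbb{E}\left[f_0(X_t,\,S_t)\exp\left((k+1)\int_0^t\gamma\,d\tau\right)\right].
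	\label{eq:FK}
\end{equation}
Here $(X_0,\,S_0)=(x,\,s)$,
$$ dX_\tau=-V(S_\tau)\,d\tau, \qquad dS_\tau=\gamma\bigl((k+2)S_\tau-kz\bigr)d\tau+\sqrt{\gamma}\,S_\tau\,dB_\tau, $$
$B$ is a Brownian motion, and $\gamma$, $z$ are evaluated at $(t-\tau,\,X_\tau)$. The half-line $s\leq 0$ is invariant for $S$, so $f$ vanishes there. If $s>0$ then $S_t>0$ with positive probability, so $f>0$. It\^o's formula for $(1+S_\tau^2)^{-2}$ gives the upper bound. Finally, for $s>0$ the fields $\partial_s$, $\partial_t+V\partial_x$ and their commutator $V'\partial_x$ span $\R^3$. Hence $f$ is smooth for $t,\,s>0$ by H\"ormander's theorem~\cite{hormander}.
\end{proof}

\begin{theorem} \label{thm:exist}
Under Assumption~\ref{ass}, equation~\eqref{eq:kin} has a global entropy solution for every admissible datum and all $p,\,\mu\in[0,\,1]$, $\epsilon\in(0,\,1]$.
\end{theorem}
\begin{proof}
For $\delta\in(0,\,1]$, let $\varphi_\delta$ be a mollifier supported in $\delta<t<2\delta$, $\abs{x}<\delta$. Let $f_\delta$, with moments $U_\delta$, solve~\eqref{eq:lin} with the coefficients
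$$ \gamma_\delta:=\omega(U^\delta)/\epsilon, \qquad z_\delta:=z(U^\delta), \qquad U^\delta:=\varphi_\delta\ast U_\delta+(\delta,\,\delta), $$
where $U_\delta(t):=U_\delta(0)$ for $t<0$. Because of the delay, Lemma~\ref{lem:lin} constructs $f_\delta$ in time steps of length $\delta$. Since $\omega$ and $\omega z$ are bounded, \eqref{eq:bound} holds uniformly in $\delta$ on bounded time intervals.

We recall the averaging lemma~\cite{DLM}. If $g_\delta$ is bounded in $L^2_{\mathrm{loc}}$ and $(\partial_t+v\partial_x)g_\delta$ is a sum of $v$-derivatives, of order at most two, of functions bounded in $L^2_{\mathrm{loc}}$, then the averages of $g_\delta$ against any function in $C^\infty_c$ of $v$ are relatively compact in $L^2_{\mathrm{loc}}$. We apply it with $v=V(s)$ and control small and large $s$ by~\eqref{eq:bound}. Along a subsequence, $U_\delta$ and $U^\delta$ converge boundedly and almost everywhere to some $U$. The equation gives weak equicontinuity in time, so we may also assume $f_\delta(t)\rightharpoonup f(t)$ for all $t$, and $f$ has moments $U$. As $\omega$ and $\omega z$ extend continuously to $[0,\,\infty)^2$, the limit $f$ solves~\eqref{eq:kin}.

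It remains to pass to the limit in~\eqref{eq:Hthm} integrated over $(0,\,t)\times\T$. The functions $H(f_\delta)$ are uniformly bounded, so in $\gamma_\delta H(f_\delta)$ we may replace $\gamma_\delta$ by its limit. Both terms containing $H(f_\delta)$ are then weakly lower semicontinuous, by convexity. The last term is
$$ \gamma_\delta E(\rho_\delta,\,\rho_\delta z_\delta)=\gamma_\delta z_\delta\rho_\delta\bigl[\log\rho_\delta+(2k+1)\log z_\delta+\text{const}\bigr], $$
and it converges almost everywhere on $\{\rho>0\}$. By the Cauchy-Schwarz inequality and~\eqref{eq:bound}, $m_\delta^2\leq C\rho_\delta$. By Jensen's inequality, a bound of the same form holds for $U^\delta$. Together with $\omega\leq\rho$ and the bound on $s_d$, this gives $\gamma_\delta(1+z_\delta^2)\leq C$. The term is therefore at most $C\rho_\delta(1+\abs{\log\rho_\delta})$ in absolute value, and it tends to zero on $\{\rho=0\}$. Dominated convergence yields~\eqref{eq:entropy}.
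\end{proof}

\subsection{Stability of uniform flows}
\begin{theorem} \label{thm:waves}
Let $f$ be an entropy solution with admissible datum, with or without cut-off, and let $\bar U\in(0,\,\infty)^2$ be constant. Assume either that $p\mu=0$, or that~\eqref{eq:law} holds and $\bar h=s_d(\bar\rho)$. Then
\begin{equation}
	\int_\T H(f(t)|M_{\bar U})\,dx+\frac{1}{\epsilon}\int_0^t\!\int_\T\omega\bigl[kH(f|M_U)+\kappa E(U|U_d)\bigr]\,dx\,d\tau\leq\int_\T H(f_0|M_{\bar U})\,dx.
	\label{eq:lyap}
\end{equation}
If $f(t_1)$ is a translate of $f_0$ in $x$ for some $t_1>0$, then $f_0$ is a Maxwellian independent of $x$. In particular, this class contains no non-uniform travelling or time-periodic waves.
\end{theorem}
\begin{proof}
By~\eqref{eq:moments}, $\int_\T\bar W\cdot U\,dx$ varies at the rate $\frac{k}{\epsilon}\bar y\int_\T\omega(\rho z-m)\,dx$. This vanishes if $\kappa=0$, and otherwise $\bar y=Y(\rho)$ for every $\rho$. Thus~\eqref{eq:lyap} follows from~\eqref{eq:split}, \eqref{eq:conv2} and~\eqref{eq:entropy}.

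If $f(t_1)$ is a translate of $f_0$, the dissipation in~\eqref{eq:lyap} vanishes on $(0,\,t_1)$. Then $f=M_U$ and $z=h$ almost everywhere on $\{\rho>0\}$, and the right-hand side of~\eqref{eq:kin} is zero. Hence $f=f_0(x-V(s)t,\,s)$ is continuous and positive for $s>0$. Since $s\psi=W_1+sW_2$ is transported with $f$, for every $s>0$ we have, in distributions,
$$ \bigl((a+s)\partial_t+s\partial_x\bigr)(W_1+sW_2)=0. $$
Comparing powers of $s$ gives $\partial_tW_1=0$, $(\partial_t+\partial_x)W_2=0$ and $\partial_xW_1=a\partial_xW_2$. So $\partial_xW_2$ is annihilated by both $\partial_t$ and $\partial_t+\partial_x$. It is therefore constant, and zero by periodicity. It follows that $W$ is constant.
\end{proof}

\section{Hydrodynamic limits}
\label{sect:hydro}
Let $Z$ be a random variable with density $M_{(1,1)}$. The equilibrium mean speed is $v(h):=\mathbb{E}[V(hZ)]$. Since $sV=s-aV$, the equilibrium flux is
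$$ F(U):=\cF(M_U)=\bigl(\rho v(h),\ \rho h-a\rho v(h)\bigr). $$

\subsection{The relative entropy estimate}
Fix compact rectangles $K_0,\,K\subset(0,\,\infty)^2$, with $K_0$ in the interior of $K$. When the cut-off is present we take $R$ so large that $\omega=\rho$ on $K$. Given a Lipschitz map $\bar U:[0,\,T]\times\T\to K_0$, we set
$$ \cR(t):=\int_\T H\bigl(f(t)|M_{\bar U(t)}\bigr)\,dx. $$
Constants may now depend on $a$, $T$, $K_0$, $K$, the Lipschitz constant of $\bar U$ and the data in Assumption~\ref{ass}. They do not depend on $\epsilon$ or $f$, and they are uniform in $p$ and $\mu$.

The function $E(\cdot|\bar U)$ is convex and has a non-degenerate minimum at $\bar U\in K_0$. Therefore
\begin{equation}
	E(U|\bar U)\geq
	\begin{cases}
		c\abs{U-\bar U}^2 & \text{if } U\in K \\
		c(1+\rho+m) & \text{if } U\notin K.
	\end{cases}
	\label{eq:coerc}
\end{equation}

Although its weight vanishes at $s=0$, the entropy controls the full $L^1$ distance. Indeed, with $\bar M:=M_{\bar U}$,
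$$ \int(1+s)\abs{f-\bar M}ds=2\int(1+s)(\bar M-f)_+\,ds+(\rho-\bar\rho)+(m-\bar m), $$
and $(\bar M-f)_+^2\leq 2\bar M\bigl(f\log(f/\bar M)-f+\bar M\bigr)$. As $\int s^{-1}(1+s)^2\bar M\,ds\leq C$, the Cauchy-Schwarz inequality, \eqref{eq:split} and~\eqref{eq:coerc} give
\begin{equation}
	\int_\T\int(1+s)\abs{f-M_{\bar U}}ds\,dx\leq C\left(\sqrt{\cR}+\cR\right).
	\label{eq:L1}
\end{equation}

\begin{lemma} \label{lem:rel}
Assume that $\partial_t\bar U+\partial_xF(\bar U)=(0,\,r)$ for some function $r$, and let $f$ be an entropy solution. Then
$$ \cR(t)\leq\cR(0)+C\epsilon t+C\int_0^t\cR\,d\tau+\int_0^t\!\int_\T\Sigma\,dx\,d\tau, $$
where
$$ \Sigma:=\frac{k\omega}{\epsilon}\bigl[E(\rho,\,\rho z)-E(U)-\bar y(\rho z-m)\bigr]-r\,\nabla y(\bar U)\cdot(U-\bar U). $$
\end{lemma}
\begin{proof}
Write $M_U=s^{-2k-2}\exp(W_2+W_1/s)$ and differentiate under the integral sign. This gives $\nabla_Wm=U$ and $\nabla_WF_2=F$, whence
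$$ \partial_t\bar m=\bar U\cdot\partial_t\bar W, \qquad \int_\T F(\bar U)\cdot\partial_x\bar W\,dx=0. $$
It also shows that $DF=(\nabla_W^2F_2)(\nabla^2E)$ is a product of two symmetric matrices. Multiplying the equation for $\bar U$ by $\nabla^2E(\bar U)(U-\bar U)$, we thus obtain
$$ \partial_t\bar W\cdot(U-\bar U)+\partial_x\bar W\cdot DF(\bar U)(U-\bar U)=r\,\nabla y(\bar U)\cdot(U-\bar U). $$
By~\eqref{eq:split}, $\cR=\int_\T(H(f)-\bar W\cdot U+\bar m)\,dx$. We treat the first term by~\eqref{eq:entropy} and the second by testing~\eqref{eq:moments} with $\bar W$. Using the three identities above, we arrive at
$$ \cR(t)\leq\cR(0)+\int_0^t\!\int_\T\left(\Sigma-\frac{k\omega}{\epsilon}H(f|M_U)-\partial_x\bar W\cdot Q\right)dx\,d\tau, $$
where $Q:=\cF(f)-F(\bar U)-DF(\bar U)(U-\bar U)$.

If $U\notin K$, then $\abs{Q}\leq C(1+\rho+m)\leq CE(U|\bar U)$, because $V\leq 1$. If $U\in K$, we use also $V\leq s/a$ and apply Pinsker's inequality to $sf$ and $sM_U$, which have the same mass $m$:
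$$ \abs{\cF(f)-F(U)}\leq C\int s\abs{f-M_U}ds\leq C\sqrt{H(f|M_U)}. $$
Since $\omega\geq c$ on $K$, Taylor's formula for $F$ and Young's inequality give
$$ \abs{\partial_x\bar W\cdot Q}\leq\frac{k\omega}{\epsilon}H(f|M_U)+C\epsilon+CE(U|\bar U). $$
The claim follows, as $\int_\T E(U|\bar U)\,dx\leq\cR$.
\end{proof}

\subsection{Second order hydrodynamics}
When $\lambda:=p\mu/\epsilon$ stays bounded, the mean headway evolves on the hydrodynamic scale together with the density. The corresponding macroscopic model is
\begin{equation}
	\begin{cases}
		\partial_t\rho+\partial_x\bigl(\rho v(h)\bigr)=0 \\
		\partial_t(\rho h)+\partial_x\bigl(\rho h-a\rho v(h)\bigr)=\lambda\rho^2\bigl(s_d(\rho)-h\bigr).
	\end{cases}
	\label{eq:second}
\end{equation}

\begin{theorem} \label{thm:second}
Let Assumption~\ref{ass} hold and let $\lambda=p\mu/\epsilon\leq\lambda_0$. Let $\bar U:[0,\,T]\times\T\to K_0$ be a Lipschitz solution of~\eqref{eq:second}. Then every entropy solution of~\eqref{eq:kin} satisfies
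$$ \cR(t)\leq C\bigl(\cR(0)+\epsilon t\bigr), \qquad 0\leq t\leq T, $$
with $C$ depending also on $\lambda_0$. In particular, if $\cR(0)\leq\epsilon$ then
\begin{equation}
	\sup_{0\leq t\leq T}\int_\T\int(1+s)\abs{f-M_{\bar U}}ds\,dx\leq C\sqrt{\epsilon}.
	\label{eq:rate}
\end{equation}
\end{theorem}
\begin{proof}
Put $G(U):=\omega(U)(m_d-m)$, so that Lemma~\ref{lem:rel} applies with $r=\lambda G(\bar U)$. By Gr\"onwall's lemma and~\eqref{eq:L1}, it suffices to prove that $\Sigma\leq C(E(U|\bar U)+\epsilon)$.

If $U\in K$, then $\rho z-m=\lambda\epsilon(m_d-m)/k=O(\epsilon)$. A Taylor expansion of $E$ in its second argument gives
\begin{align*}
	\Sigma &= \lambda G(U)\bigl(y(U)-\bar y\bigr)-\lambda G(\bar U)\nabla y(\bar U)\cdot(U-\bar U)+O(\epsilon) \\
	&= \lambda\bigl(G(U)-G(\bar U)\bigr)\bigl(y(U)-\bar y\bigr)+\lambda G(\bar U)\bigl(y(U)-\bar y-\nabla y(\bar U)\cdot(U-\bar U)\bigr)+O(\epsilon),
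\end{align*}
which is at most $C(\abs{U-\bar U}^2+\epsilon)$.

If $U\notin K$, then~\eqref{eq:conv} and $E(U_d)=\rho s_d(Y-2k-1)$ give
$$ \Sigma\leq\lambda\rho\,\omega s_d\bigl(Y(\rho)-2k-1-\bar y\bigr)+\lambda\omega\bigl(\bar ym-E(U)\bigr)+C(1+\rho+m). $$
By Assumption~\ref{ass}, $\omega$ and $\omega s_d$ are bounded and $Y$ is bounded above. Moreover $-E(U)\leq C(1+\rho+m)$ by convexity. Hence $\Sigma\leq C(1+\rho+m)$. In both cases we conclude by~\eqref{eq:coerc}.
\end{proof}

The next result shows that~\eqref{eq:second} is strictly hyperbolic, so that positive $C^1$ data generate local $C^1$ solutions. It also quantifies the effect of the penetration rate.

\begin{proposition} \label{prop:speeds}
The characteristic speeds $c_\pm$ of~\eqref{eq:second} satisfy $0<c_-<v(h)<c_+<1$. As $h/a\to 0$,
$$ v(h)\sim\frac{h}{a}, \qquad \frac{c_\pm}{v(h)}\to\frac{\sqrt{2+2p}}{\sqrt{2+2p}\mp 1}. $$
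\end{proposition}
\begin{proof}
The characteristic polynomial of $DF$ is
\begin{equation}
	\pi(\xi)=(\xi-v)(\xi-1)+v'\bigl((a+h)\xi-h\bigr).
	\label{eq:poly}
\end{equation}
We have $\pi(0)=v-hv'=\mathbb{E}[V(hZ)^2]>0$ and $\pi(1)=av'>0$. Jensen's inequality gives $v<h/(a+h)$, so $\pi(v)<0$. This locates the roots.

Let $\delta:=h/a$ and $\beta:=\mathbb{E}[Z^2]=2k/(2k-1)$. By dominated convergence, $v\sim\delta$, $v-hv'\sim\beta\delta^2$ and $1-av'\sim 2\beta\delta$. Hence $c_+c_-\sim\beta\delta^2$ and $c_++c_-\sim 2\beta\delta$, so that $c_\pm/\delta\to\beta\pm\sqrt{\beta^2-\beta}=\sqrt{2k}/(\sqrt{2k}\mp 1)$.
\end{proof}

\begin{remark}
For large $a$ and given $(\rho,\,h)$, the flux $\rho v(h)$ is independent of $p$ at leading order, in agreement with~\cite{PTZ}. The macroscopic dynamics are not. Under pure speed alignment, the limiting value of $c_+/v$ falls from $2+\sqrt{2}$ to $2$ as $p$ goes from $0$ to $1$.
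\end{remark}

\subsection{First order hydrodynamics}
The macroscopic model proposed in~\cite{PTZ} is
\begin{equation}
	\partial_t\rho+\partial_xq(\rho)=0, \qquad q(\rho):=\rho v(s_d(\rho)).
	\label{eq:first}
\end{equation}

\begin{theorem} \label{thm:first}
Let Assumption~\ref{ass} hold, with $s_d$ given by~\eqref{eq:law}, and let $p\mu>0$. Let $\bar\rho$ be a Lipschitz solution of~\eqref{eq:first} on $[0,\,T]\times\T$ such that $\bar U:=(\bar\rho,\,\bar\rho s_d(\bar\rho))$ takes values in $K_0$. Then every entropy solution of~\eqref{eq:kin} satisfies
$$ \cR(t)\leq C\left(\cR(0)+\frac{\epsilon t}{p\mu}\right), \qquad 0\leq t\leq T. $$
If $\cR(0)\leq\epsilon\leq p\mu$, then~\eqref{eq:rate} holds with $\epsilon/(p\mu)$ in place of $\epsilon$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:rel} applies with the bounded function $r:=\partial_t\bar m+\partial_xF_2(\bar U)$. By~\eqref{eq:law}, $\bar y=Y$ is a constant, so~\eqref{eq:conv2} gives
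$$ \Sigma\leq-\frac{\kappa\omega}{\epsilon}E(U|U_d)+C\abs{\nabla y(\bar U)\cdot(U-\bar U)}. $$
If $U\notin K$, this is at most $CE(U|\bar U)$. If $U\in K$, then $\omega E(U|U_d)\geq c(m-m_d)^2$ and
$$ \nabla y(\bar U)\cdot(U-\bar U)=y(U)-Y+O\bigl(\abs{U-\bar U}^2\bigr), \qquad y(U)-Y=(2k+1)\log\frac{m}{m_d}. $$
Young's inequality then yields $\Sigma\leq C(\epsilon/\kappa+E(U|\bar U))$. We conclude by Gr\"onwall's lemma and~\eqref{eq:L1}.
\end{proof}

\begin{remark}
Some restriction on $s_d$ is to be expected in Theorem~\ref{thm:first}. For $\lambda>0$, a uniform state $h=s_d(\rho)$ of~\eqref{eq:second} is linearly unstable if $q'(\rho)\notin[c_-,\,c_+]$, see~\cite{whitham} and, for related kinetic traffic models,~\cite{HPRV}. Let $\ell:=-\rho s_d'/s_d$. Then $q'=v-\ell hv'$, and~\eqref{eq:poly} gives
$$ \pi(q')=v'\bigl[h(\ell-1)(1-q')+aq'\bigr]. $$
If $\ell\geq 1$, either $q'\leq 0$ or $\pi(q')>0$, so the state is unstable. The law $s_d=(1/\rho-1)^2$ used in~\cite{PTZ} has $\ell=2/(1-\rho)$. With it, all uniform equilibria of~\eqref{eq:second} with $0<\rho<1$ are linearly unstable.
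\end{remark}

\subsection{Removal of the cut-off}
\label{sect:nocut}
We finally return to $\omega=\rho$. We use the H\"older estimate of~\cite{GIMV}. Let $g$ solve
$$ \partial_tg+v\partial_xg=\partial_v(d\,\partial_vg)+b\,\partial_vg+g_0 $$
in a backward cylinder, with $d>0$ and with $d$, $1/d$, $b$, $g_0$ bounded. Then, in any smaller cylinder with the same top centre, $\lVert g\rVert_{C^\alpha}\leq C(\lVert g\rVert_\infty+\lVert g_0\rVert_\infty)$. The constants $\alpha,\,C>0$ depend only on the cylinders and on the bounds for $d$, $1/d$, $b$.

\begin{theorem} \label{thm:nocut}
Instead of Assumption~\ref{ass}, let $\omega=\rho$ and let $s_d$ be smooth and positive near the densities occurring in $K$. Let $\bar U$ be as in Theorem~\ref{thm:second}, with $p\mu\leq\lambda_0\epsilon$, or as in Theorem~\ref{thm:first}, with~\eqref{eq:law} and $p\mu>0$ fixed. Then there is $T_0\in(0,\,T]$, independent of $\epsilon$, such that~\eqref{eq:kin} has an entropy solution on $[0,\,T_0]$ with $f_0=M_{\bar U(0)}$. Its moments lie in $K$, and~\eqref{eq:rate} holds on $[0,\,T_0]$. In the second case $T_0$ and $C$ depend on $p\mu$.
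\end{theorem}
\begin{proof}
Modify $\omega(U)$ and $z(U)$ outside $K$ so that they are smooth on $\R^2$ and lie between two positive constants. The construction in Theorem~\ref{thm:exist} applies, and gives approximations $f_\delta$ and a global entropy solution $f$ of the modified equation.

In the variables $(t/\epsilon,\,x/\epsilon,\,V(s))$, and for $s$ in compact subsets of $(0,\,\infty)$, the $f_\delta$ solve equations of the above type. The bounds on the coefficients are independent of $\epsilon$ and $\delta$, and $\abs{g_0}\leq Cf_\delta$. Moreover, \eqref{eq:FK} shows that $f_\delta(t)-f_0\to 0$ as $t/\epsilon\to 0$, locally uniformly in $s$ and uniformly in $x$, $\epsilon$, $\delta$. Hence $f_\delta\to f$ locally uniformly for $t\geq 0$, $s>0$. The limit inherits these estimates, and $U$ is continuous by~\eqref{eq:bound}.

Let $t_\ast$ be the first time at which $U$ reaches $\partial K$, or $t_\ast:=T$ if this does not happen before $T$. Up to $t_\ast$ the modification is inactive. Only the case $U\in K$ occurs in the proofs of Theorems~\ref{thm:second} and~\ref{thm:first}, and so
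\begin{equation}
	\cR(t)\leq C\epsilon t, \qquad t\leq t_\ast.
	\label{eq:small}
\end{equation}

We next bound $f$ uniformly in $\epsilon$. We have
$$ L_zs=(2k+3)s-kz, \qquad L_zs^{-3}=(1-2k)s^{-3}+3kzs^{-4}. $$
Thus there are fixed $0<s_0<s_1$ such that $s$ is a supersolution for $s\leq s_0$ and $s^{-3}$ is one for $s\geq s_1$. Let $N$ be the maximum of $f$ on $[0,\,t_\ast]\times\T\times[s_0,\,s_1]$. Stopping the process in~\eqref{eq:FK} when it reaches $\{0\}\cup[s_0,\,s_1]$, and then letting $\delta\to 0$, we obtain
\begin{equation}
	f\leq C(1+N)\min\{s,\,s^{-3}\}, \qquad t\leq t_\ast.
	\label{eq:barrier}
\end{equation}
For $t\leq\epsilon$, Lemma~\ref{lem:lin} gives $f\leq C$. For $\epsilon\leq t\leq t_\ast$, the function $f(t,\,x,\,\cdot)$ has $C^\alpha$ norm at most $C(1+N)$ on $[s_0,\,s_1]$, and integral $\rho\leq C$. Interpolation yields $N\leq C(1+N)^{1/(1+\alpha)}$, hence $N\leq C$.

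Now~\eqref{eq:barrier} controls the tails in $s$ uniformly. Together with the H\"older estimate, and with the estimate near $t=0$, it shows that $U(t,\,\cdot)$ has a modulus of continuity in $x/\epsilon$ which is independent of $\epsilon$ and of $t\leq t_\ast$. If $t_\ast<T$, then $\abs{U-\bar U}\geq\operatorname{dist}(K_0,\,\partial K)$ at some point at time $t_\ast$. Half of this lower bound persists on an interval of length $c\epsilon$, so $\cR(t_\ast)\geq c\epsilon$ by~\eqref{eq:coerc}. Comparison with~\eqref{eq:small} bounds $t_\ast$ below independently of $\epsilon$. The error estimate follows from~\eqref{eq:small} and~\eqref{eq:L1}.
\end{proof}

\section{Conclusions}
\label{sect:concl}
In this paper we have shown that the Fokker-Planck operator of~\cite{PTZ} satisfies an H-theorem once the vehicles are weighted by their headways. For regular flows and well-prepared data, this turns the local equilibrium closure into a theorem. When $p\mu=O(\epsilon)$, which includes the regime of small penetration rates, the macroscopic model is of second order. Driver-assist vehicles act on it through the wave speeds and the relaxation term, even where the fundamental diagram barely registers their presence. For the safety distance~\eqref{eq:law} and $p\mu\gg\epsilon$, the first order model is recovered.

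Our results do not cover shocks, initial layers, or the Boltzmann-type equation prior to the quasi-invariant limit. Without the cut-off, we have not proved global existence or convergence up to the first macroscopic singularity. It would also be useful, for the design of driver-assist algorithms, to determine all safety distances for which the first order limit holds at a fixed penetration rate.

\begin{thebibliography}{99}
\bibitem{BE} D. Bakry and M. \'Emery. Diffusions hypercontractives. In \textit{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123. Springer, 1985.
\bibitem{BV} F. Berthelin and A. Vasseur. From kinetic equations to multidimensional isentropic gas dynamics before shocks. \textit{SIAM J. Math. Anal.}, 36, 2005.
\bibitem{BM} J.-P. Bouchaud and M. M\'ezard. Wealth condensation in a simple model of economy. \textit{Phys. A}, 282, 2000.
\bibitem{bouchut} F. Bouchut. Construction of BGK models with a family of kinetic entropies for a given system of conservation laws. \textit{J. Stat. Phys.}, 95, 1999.
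\bibitem{CK} J. A. Carrillo and D. Koo. Hydrodynamic limit from nonlinear Fokker-Planck to barotropic Euler equations. arXiv:2606.28936, 2026.
\bibitem{CY} Y.-P. Choi and S.-B. Yun. Existence and hydrodynamic limit for a Paveri-Fontana type kinetic traffic model. arXiv:1911.05572, 2019.
\bibitem{CPT} S. Cordier, L. Pareschi, and G. Toscani. On a kinetic model for a simple market economy. \textit{J. Stat. Phys.}, 120, 2005.
\bibitem{dafermos} C. M. Dafermos. The second law of thermodynamics and stability. \textit{Arch. Ration. Mech. Anal.}, 70, 1979.
\bibitem{DLR} P. Degond, J.-G. Liu, and C. Ringhofer. Evolution of the distribution of wealth in an economic environment driven by local Nash equilibria. \textit{J. Stat. Phys.}, 154, 2014.
\bibitem{DLM} R. J. DiPerna, P.-L. Lions, and Y. Meyer. $L^p$ regularity of velocity averages. \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 8, 1991.
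\bibitem{DT} B. D\"uring and G. Toscani. Hydrodynamics from kinetic models of conservative economies. \textit{Phys. A}, 384, 2007.
\bibitem{FPTT17} G. Furioli, A. Pulvirenti, E. Terraneo, and G. Toscani. Fokker-Planck equations in the modeling of socio-economic phenomena. \textit{Math. Models Methods Appl. Sci.}, 27, 2017.
\bibitem{FPTT20} G. Furioli, A. Pulvirenti, E. Terraneo, and G. Toscani. Non-Maxwellian kinetic equations modeling the evolution of wealth distribution. arXiv:1906.00780, 2019.
\bibitem{GIMV} F. Golse, C. Imbert, C. Mouhot, and A. F. Vasseur. Harnack inequality for kinetic Fokker-Planck equations with rough coefficients and application to the Landau equation. \textit{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 19, 2019.
\bibitem{HPRV} M. Herty, G. Puppo, S. Roncoroni, and G. Visconti. The BGK approximation of kinetic models for traffic. \textit{Kinet. Relat. Models}, 13, 2020.
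\bibitem{hormander} L. H\"ormander. Hypoelliptic second order differential equations. \textit{Acta Math.}, 119, 1967.
\bibitem{KMT13} T. K. Karper, A. Mellet, and K. Trivisa. Existence of weak solutions to kinetic flocking models. \textit{SIAM J. Math. Anal.}, 45, 2013.
\bibitem{KMT15} T. K. Karper, A. Mellet, and K. Trivisa. Hydrodynamic limit of the kinetic Cucker-Smale flocking model. \textit{Math. Models Methods Appl. Sci.}, 25, 2015.
\bibitem{PTZ} B. Piccoli, A. Tosin, and M. Zanella. Model-based assessment of the impact of driver-assist vehicles using kinetic theory. arXiv:1911.04911, 2019.
\bibitem{stern} R. E. Stern et al. Dissipation of stop-and-go waves via control of autonomous vehicles: Field experiments. \textit{Transp. Res. Part C}, 89, 2018.
\bibitem{whitham} G. B. Whitham. \textit{Linear and Nonlinear Waves}. Wiley, 1974.
\bibitem{yau} H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg-Landau models. \textit{Lett. Math. Phys.}, 22, 1991.
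\end{thebibliography}

\end{document}
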